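\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Viol}{\operatorname{Viol}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{MemFlip: Cube-Root Upper and Lower Bounds for Same-State
Memory Allocation on Exogenous Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that compresses its memory irreversibly changes the choices it will face later. We ask what this costs in the allocation model of Zong, Piao, Jiang and Tsung. Their \textsc{MemPrice} allocator has $O(\sqrt T)$ occupancy violation and same-state regret $\Delta_T+2\mathcal E_T+O(\sqrt T)$, where $\Delta_T$ bounds the dispersion of prices and $\mathcal E_T$ is the estimation error. We study \emph{exogenous} instances, in which the allocator affects the future only through what it retains, and memory is rebuilt from the transcript every $L$ rounds. We give a randomized, horizon-free allocator, \textsc{MemFlip}, that has zero violation and replaces the $\sqrt T$ term by $\widetilde O(\min\{\sqrt L,T^{1/3}\})$. For fixed $L$ this is $O(\log T)$. Our main result is a lower bound that matches within a factor $O(\log T)$. It holds for all randomized allocators, every target occupancy in $(1/2,1)$, and all sufficiently large $L$ and $T$. The hard instances have exact estimates and $\Delta_T=O(T^{2/3})$, and their footprints vary with the round, as the model permits. They are fixed in advance, yet they make the allocator's retained items run a counter of its own spending. For the same targets and $L\ge T$, we also show that a violation allowance $V$ between $T^{1/3}$ and roughly $\sqrt T$ yields an optimal additive term $\widetilde\Theta(T/V^2)$, compared with $O(T/V)$ for \textsc{MemPrice}.
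\end{abstract}

\section{Introduction}

A language-model agent that runs for many rounds cannot keep its whole history in context. \citet{zong2026} model this as online resource allocation. Each memory item is kept at one of five levels of detail, compression cannot be undone until the next refresh, and occupancy is subject to a hard capacity and a long-run target. They show that linear regret is unavoidable against hindsight that follows its own memory trajectory. They then introduce a \emph{same-state} benchmark and prove that their queue-based allocator, \textsc{MemPrice}, satisfies
\begin{equation}\label{eq:source}
\Reg_T\le \Delta_T+2\mathcal E_T+c_0\sqrt T,
\qquad
\Viol_T=O\bigl(B(1+\sqrt T/c_0)\bigr)
\end{equation}
for any pricing constant $c_0>0$. They give no lower bound for this benchmark.

However, \eqref{eq:source} holds even when an adversary chooses each round's options after watching the allocator. When memory is built from a fixed transcript, nobody is watching. The options still depend on past decisions, but only through the items that were retained. It is unclear how much of an adversary's power survives in this channel. The channel only deletes information, it is controlled by the allocator, and it can be erased at the price of one round's utility.

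We determine its power up to a logarithmic factor. Call the regret beyond $\Delta_T+2\mathcal E_T$ the \emph{excess}. Our main contributions are:
\begin{itemize}
\item We give an allocator with zero violation at every prefix and excess $\widetilde O(\min\{\sqrt L,T^{1/3}\})$ on all exogenous instances (Theorem~\ref{thm:upper}). It draws all of its decisions within a stage from one Brownian path, which it repeatedly reflects and rereads. Deterministic allocators cannot improve the exponent $1/2$ (Proposition~\ref{prop:det}).
\item For target occupancy $\alpha\in(1/2,1)$ and large $L,T$, we prove a lower bound for all randomized allocators that matches within $O(\log T)$ (Theorem~\ref{thm:lower}). The proof uses round-dependent footprints to turn competition for capacity into logic gates.
\item Under the same restrictions, we determine the trade-off between excess and violation up to logarithmic factors. In the range where the two trade off, their product law is $(\text{excess})\cdot V^2\approx T$, whereas \eqref{eq:source} gives $(\text{excess})\cdot V\approx T$ (Corollary~\ref{cor:minimax}).
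\end{itemize}

\paragraph{Relation to prior work.}
Recent bounds for budget pacing with indivisible actions also contain a $\sqrt T$ term \citep{stradi2025,braverman2026}. They allow more general inputs than ours. Online discrepancy theory avoids such a term when the inputs do not depend on past decisions at all \citep{alweiss2021,liu2021,kulkarni2024}. Irreversible memory lies between these cases. Our upper bound adapts the Gaussian fixed-point idea of \citet{liu2021} to whole blocks of dependent decisions. Appendix~\ref{app:related} gives further comparisons and credits.

\section{Problem Formulation}

\paragraph{Memory allocation.}
We use the model of \citet{zong2026}. Let $B$ be the hard capacity and $\alpha\in(0,1]$ the target occupancy ratio. One item arrives per round at level raw. The allocator then keeps each resident item at its current level or moves it down the chain
\[
\text{raw}\succ\text{summary}\succ\text{abstract}\succ\text{keywords}\succ\text{deletion}.
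\]
Item $i$ at level $j$ in round $t$ has a footprint $s^{(j)}_{i,t}$ and a utility $u^{(j)}_{i,t}$. Both are nonincreasing along the chain and vanish at deletion. The \emph{menu} $\mathcal A_t$ consists of the admissible assignments with total footprint at most $B$. For $a\in\mathcal A_t$, let $g_t(a)\in[0,1]$ be the total footprint divided by $B$, and let $U_t(a)$ be the total utility. We assume bounded utilities, scaled so that $0\le U_t\le1$. The allocator sees footprints and estimates $\widehat U_t$. Put
\[
e_t=\max_{a\in\mathcal A_t}|\widehat U_t(a)-U_t(a)|,\qquad
\mathcal E_T=\sum_{t\le T}\E e_t .
\]
Rounds are grouped into windows of length $L$. Between windows, a refresh replaces the memory by a carried context.

\paragraph{Same-state regret.}
Let $a_t$ be the allocator's action, $z_t=g_t(a_t)-\alpha$, and $S_t=\sum_{s\le t}z_s$. The benchmark $\OPT_T$ is the maximum of $\sum_{t\le T}U_t(b_t)$ over choices $b_t\in\mathcal A_t$ from the realized menus with $\sum_{t\le T}g_t(b_t)\le\alpha T$. Define
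\[
\Reg_T=\E\Bigl[\OPT_T-\sum_{t\le T}U_t(a_t)\Bigr],\qquad \Viol_t=B[S_t]_+ .
\]
The priced frontier, its minimum, and the dispersion are
\[
\Phi_t(\lambda)=\max_{a\in\mathcal A_t}\{U_t(a)-\lambda(g_t(a)-\alpha)\},\quad
\phi_t=\inf_{\lambda\ge0}\Phi_t(\lambda),\quad
D_T=\inf_{\lambda\ge0}\sum_{t\le T}\bigl(\Phi_t(\lambda)-\phi_t\bigr).
\]
Throughout, $\Delta_T$ denotes a deterministic number with $D_T\le\Delta_T$ almost surely. Priced-frontier regularity is the condition $\Delta_T=o(T)$. Both $\Delta_T$ and $\mathcal E_T$ refer to the trajectory of the allocator under discussion.

\paragraph{Exogenous instances.}
The following definition says that memory is the only link from past actions to future menus.

\begin{definition}
An instance is \emph{exogenous} if (i) the arrivals are fixed in advance; (ii) the representations, footprints, utilities and estimates in a round are fixed functions of the round number and the current memory contents; and (iii) each carried context is a fixed function of the archived transcript.
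\end{definition}

Deleted items are not part of the memory contents. Randomness in the instance that is independent of the allocator's coins is handled by conditioning. If the refresh also reads the active memory, we regard it as part of the dynamics in (ii) and set $L=\infty$. The definition is meant for memory construction from a given conversation. It excludes agents whose later observations depend on their earlier memory.

\section{Algorithm}

\textsc{MemFlip} solves each round fractionally. It then rounds these solutions so that errors made in different blocks of rounds cancel.

\paragraph{Per-round lotteries.}
In round $t$, choose by a fixed rule a distribution on $\mathcal A_t$ that maximizes $\E\widehat U_t$ subject to $\E g_t\le\alpha$. This linear program has one constraint besides normalization. We can therefore take the lottery to be a point mass, or to be supported on two actions $a^-,a^+$ with $g_t(a^-)<g_t(a^+)$. Let $m_t\le\alpha$ be its mean occupancy. Sampling these lotteries independently can accumulate an occupancy error of order $\sqrt T$.

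\paragraph{One tape for all blocks.}
The source of randomness is a standard Brownian motion $X$, called the \emph{tape}, with a head at position $h$. To sample a two-point lottery, advance the head until the increment of $X$ first equals $g_t(a^-)-m_t$ or $g_t(a^+)-m_t$, and play the corresponding action. At the end of a block, negate the increments that were read and rewind the head. That is, replace $X$ by
\[
(R_hX)(s)=X(s)-2X(\min\{s,h\}).
\]
The new tape is again Brownian, so the next block has the correct law. Each flip also moves the far end of the tape by $-2X(h)$, which is $-2$ times the block's rounding error. The total error therefore telescopes to half the difference of two Gaussian variables.

\paragraph{Wipes, reserve and guard.}
This argument needs each block to start from a memory state that does not depend on the tape. A refresh provides such a state, and so does deleting everything. Given $K\ge1$, a \emph{wipe round} is one whose position in its window is a multiple of $K+1$. There are none if $K\ge L$. The algorithm runs in stages, and the first $r$ rounds of a stage are \emph{reserve rounds}, which save budget. A \emph{block} is a maximal run of rounds of a stage that lie in one window and are neither wipe nor reserve rounds. It has at most $K$ rounds. A guard abandons the stage in the unlikely event that the rounding error becomes large.

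\begin{algorithm}[t]
\caption{One stage of \textsc{MemFlip}}\label{alg:stage}
\begin{algorithmic}[1]
\REQUIRE Stage length $n$, block length $K$, reserve $r$
\STATE Set $\ell\gets\log(3n)$, $W\gets2\sqrt{(K+\ell)\ell}$, $Z\gets0$, $h\gets0$; draw a fresh tape $X$
\FOR{each of the $n$ rounds $t$ of the stage}
\IF{$t$ is a reserve round, or $t$ is a wipe round, or $Z>W$}
\STATE Delete every item
\ELSE
\STATE Compute the lottery and sample $a_t$ from the tape (a point mass leaves $h$ unchanged)
\STATE $Z\gets Z+g_t(a_t)-m_t$
\STATE If $t$ ends its block, set $X\gets R_hX$ and $h\gets0$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Stage schedule.}
With natural logarithms, define
\[
f_L(n)=\min\Bigl\{\sqrt{L\log(3n)},\ \bigl(n\log(3n)\bigr)^{1/3}\Bigr\}+\log(3n).
\]
For $k=2,3,\dots$, \textsc{MemFlip} runs Algorithm~\ref{alg:stage} with
\begin{equation}\label{eq:schedule}
n=n_k:=\max\{n':f_L(n')\le2^k\},\qquad
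K=\min\{L,\lceil n^{2/3}\ell^{-1/3}\rceil\},\qquad
r=\lceil(W+1)/\alpha\rceil .
\end{equation}
It needs no knowledge of $T$, $\Delta_T$ or $\mathcal E_T$, and it never inspects the menus of states that it did not visit.

\section{Theoretical Analysis}

We first note that randomization is necessary. A fixed instance can simulate a deterministic allocator, so exogeneity is of no help to it. The proof is a standard adaptive-adversary argument.

\begin{proposition}[Deterministic allocators]\label{prop:det}
Fix $\alpha\in(0,1)$. There is $c>0$ with the following property. Let $L\ge1$ and $1/c\le n\le T$. Suppose a deterministic allocator has $\Viol_t\le cB\sqrt n$ for all $t\le T$ on all exogenous instances. Then some exogenous instance with exact estimates has $\Delta_T\le n$ and $\Reg_T\ge\Delta_T+c\sqrt n$.
\end{proposition}

Taking $n=\lceil T^{1-\varepsilon}\rceil$ shows that, even with sublinear $\Delta_T$, no deterministic allocator lowers both exponents in \eqref{eq:source}. With randomization, both can be lowered.

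\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\alpha\in(0,1]$ and $1\le L\le\infty$. The following hold on every exogenous instance.
\begin{enumerate}
\item[(a)] For every $T\ge1$, \textsc{MemFlip} has $\Viol_T=0$ almost surely and
\[
\Reg_T\le\Delta_T+2\mathcal E_T+\frac{32}{\alpha}f_L(T).
\]
\item[(b)] Given $T$ and $V\ge5\ell$, where $\ell=\log(3T)$, a single stage with suitable parameters has $\max_{t\le T}\Viol_t\le BV$ almost surely and
\[
\Reg_T\le\Delta_T+2\mathcal E_T+3+\frac{9T\ell}{V^2}.
\]
If also $V\ge3\sqrt{L\ell}$, then $\Reg_T\le\Delta_T+2\mathcal E_T+2$.
\end{enumerate}
\end{theorem}

For fixed $L$, part (a) replaces the $\sqrt T$ regret term in \eqref{eq:source} by $O(\log T)$ and removes the violation. For long windows, the algorithm relies on wipes, which may look like a crude device. Our main result shows that no other method does substantially better.

\begin{theorem}[Lower bound for randomized allocators]\label{thm:lower}
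Fix $\alpha\in(1/2,1)$. There is $c>0$ with the following property. Let $V\ge2$ satisfy $V^2\log V\le c\min\{L,T\}$. Consider any randomized allocator, which may know $T$, $L$ and $V$, such that $\E\max_{t\le T}\Viol_t\le BV$ on all exogenous instances. Then there are an exogenous instance, with exact estimates and round-dependent footprints, and a number $\Delta_T\le T^{2/3}/c$ such that $D_T\le\Delta_T$ on every trajectory and
\[
\Reg_T\ \ge\ \Delta_T+c\min\Bigl\{V,\ \frac{T}{(V\log V)^2}\Bigr\}.
\]
\end{theorem}

The construction treats an item as a bit, equal to one if the item is still raw. When several items are each larger than half the capacity, the best action keeps the most valuable one that is available. The newest and least valuable item then survives exactly when the others are absent, which is a NOR gate. An allocator that acts otherwise loses utility. These gates maintain a counter of the allocator's recent spending, and the counter sets the value of further spending.

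Over $\Theta(V^2)$ decisions, the counter tests whether spending wanders like a random walk. Failing a test costs $\Theta(1/\log V)$. The stake must be small, since otherwise the allocator would profit from tampering with the counter. An allocator that usually fails loses $\widetilde\Omega(T/V^2)$ in total. One that often passes must hold $\Omega(V)$ unused budget in expectation, and the instance can then stop offering any use for it. The two losses balance at $V\approx T^{1/3}$.

To combine the bounds, let $R^*(T,L,V)$ be the infimum of all $R$ such that some allocator has $\max_{t\le T}\Viol_t\le BV$ almost surely and $\Reg_T\le\Delta_T+R$ on every exogenous instance with exact estimates.

\begin{corollary}[Minimax excess]\label{cor:minimax}
Fix $\alpha\in(1/2,1)$. There are $c,C>0$ such that the following hold for all finite $L,T\ge C$. Put $\Gamma=\min\{\sqrt{L/\log L},\ T^{1/3}/\log^{2/3}T\}$.
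\begin{enumerate}
\item[(a)] If $0\le V\le c\,\Gamma$, then $c\,\Gamma\le R^*(T,L,V)\le C\,\Gamma\log T$.
\item[(b)] If $T^{1/3}\le V\le c\sqrt{\min\{L,T\}/\log T}$, then
\[
\frac{cT}{V^2\log^2T}\le R^*(T,L,V)\le\frac{CT\log T}{V^2}.
\]
\end{enumerate}
\end{corollary}

Thus the minimax excess without violation grows like $\sqrt L$ until $L\approx T^{2/3}$ and is flat afterwards. An allowance of $\max\{5\ell,3\sqrt{L\ell}\}$ reduces the excess to a constant.

\section{Conclusions}

On exogenous instances, the $\sqrt T$ terms of \textsc{MemPrice} can be improved to $\min\{\sqrt L,T^{1/3}\}$ up to logarithms. For $\alpha\in(1/2,1)$ they cannot both be improved further. Irreversible compression alone therefore creates a polynomial obstacle, but a strictly weaker one than the square-root barrier that deterministic allocators face.

These results have limits. They concern the term beyond $\Delta_T+2\mathcal E_T$, and $\Delta_T$ itself may be larger. The lower bound does not cover $\alpha\le1/2$ or footprints that are constant in time. We treat the tape as ideal randomness and do not analyze its discretization. Finally, a wipe lowers the same-state benchmark together with the allocator's future utility. The cube-root bound is thus a statement about this benchmark and does not recommend erasing an agent's memory. The last case of Theorem~\ref{thm:upper}(b) uses no wipe or reserve rounds.

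\appendix

\section{Related Works}\label{app:related}

\paragraph{Memory allocation and budget pacing.}
The model, the benchmark and the quantities $\Delta_T$ and $\mathcal E_T$ are due to \citet{zong2026}. Their upper bound needs no exogeneity, so Theorem~\ref{thm:upper} improves it on a subclass of instances. The sum $\sum_t\phi_t$ is a per-round pacing benchmark of the kind studied by \citet{gaitonde2022} and \citet{stradi2025}. The latter observe that solving each round's linear program attains this benchmark fractionally when rewards and costs are not random. Their guarantee for sampled actions is $\widetilde O(\sqrt T)$. \citet{braverman2026} obtain horizon-independent regret against pacing experts with fractional actions, and pay an additional term of order $\sqrt T$ for sampling. Our results concern this rounding cost when menus depend on the past through memory alone.

\paragraph{Online discrepancy and couplings.}
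An adaptive adversary forces $\sqrt T$ discrepancy in two dimensions \citep{spencer1977}, and Proposition~\ref{prop:det} is a one-sided variant of that argument. Oblivious inputs admit logarithmic bounds \citep{alweiss2021,kulkarni2024}. \citet{liu2021} bound discrepancy by keeping a Gaussian law invariant and subtracting the initial state, and we borrow this principle. Such invariance arguments need the next input to be independent of the algorithm's private state; see \citet[Remark~2.8]{altschuler2026}. This fails inside a refresh window. Our tape preserves the law of an entire block, including its dependent menus. Its ingredients are classical: two-point Skorokhod embedding and reflection \citep{morters2010}, and antithetic sampling \citep{hammersley1956}. Repeated Brownian reflections have also been used to construct copulas \citep{deschatre2016}.

\section{Proof of Proposition~\ref{prop:det}}

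Put $\rho=\min\{\alpha,1-\alpha\}$ and $V=\rho\sqrt n/2$. Take $c\le\rho/2$ small enough that $V\ge2$. In round $t$, the new item has raw footprint $B$ and raw utility $p_t$. All other representations, including those of older items, have zero footprint and utility. Then $\phi_t=\alpha p_t$ and $U_t(a_t)-\phi_t=p_tz_t$.

Simulate the allocator and set $p_t=(S_{t-1}+V)/(2V)$ up to the first round $\tau$ at which $S_\tau\le1-V$ or $\tau=n$. Set $p_t=0$ afterwards. The violation bound gives $S_t\le V$, so $p_t\in[0,1]$. The result is a fixed instance, and
\[
\sum_{t\le T}p_tz_t=\frac{(S_\tau+V)^2-V^2-\sum_{t\le\tau}z_t^2}{4V}.
\]
If $S_\tau\le1-V$, then $0\le S_\tau+V\le1$, so the sum is at most $(1-V^2)/(4V)$. Otherwise $\tau=n$, and the sum is at most $(3V^2-\rho^2n)/(4V)=-V/4$.

By linear programming duality, $\sum_t\phi_t+D_T$ is the value of the fractional hindsight problem. Keeping the $\lfloor\alpha T\rfloor$ best items loses at most one against it. Set $\Delta_T=D_T$, which is at most $n$, as the choice $\lambda=0$ shows. Then $\Reg_T\ge\Delta_T+V/4-2$, and the claim follows after decreasing $c$. \qed

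\section{Proof of Theorem~\ref{thm:upper}}

\paragraph{Reduction to rounding.}
For every $\lambda\ge0$, weak duality gives $\OPT_T\le\sum_t\Phi_t(\lambda)$. Hence $\OPT_T\le\sum_t\phi_t+\Delta_T$. By linear programming duality, $\phi_t$ is the largest mean utility of a lottery with mean occupancy at most $\alpha$. Let $\bar u_t$ be the mean true utility of the lottery that maximizes $\E\widehat U_t$. We define it in every round, whether or not it is played. Then $\phi_t\le\bar u_t+2e_t$, so
\begin{equation}\label{eq:reduction}
\Reg_T\le\Delta_T+2\mathcal E_T+\sum_{t\le T}\E\xi_t,
\qquad \xi_t:=\bar u_t-U_t(a_t)\in[-1,1].
\end{equation}

\paragraph{The unguarded stage.}
Consider a stage that starts at round one or has $r\ge1$. First run it with the test $Z>W$ removed. Write $Z_t$ for the value of $Z$ after round $t$.

\begin{lemma}\label{lem:tape}
In the unguarded stage, $\E\xi_t=0$ for every round $t$ in a block, and $\mathbb P(\max_tZ_t>W)\le1/n$.
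\end{lemma}

\begin{proof}
We use the reflection principle in the following form \citep[Chapter~2]{morters2010}. If $X$ is a standard Brownian motion and $\tau$ is an almost surely finite stopping time of its filtration, then $s\mapsto2X(\min\{s,\tau\})-X(s)$ is a standard Brownian motion. So is its negative, $R_\tau X$.

Let $X_k$ be the tape at the start of block $k$, and let $\tau_k$ be the final head position in that block. The partition into blocks is deterministic. Each block begins at round one, after a refresh, or after a round that deleted everything. By exogeneity, its initial memory state is therefore fixed. Consequently, its menus and actions are functions of $X_k$ alone. The successive head positions are stopping times of the filtration of $X_k$, and each lottery is determined by the part of $X_k$ already read. By induction, every $X_{k+1}=R_{\tau_k}X_k$ is a standard Brownian motion.

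Fix a round $t$ in block $k$ and condition on the part of $X_k$ read before that round. By the strong Markov property, the next increment has mean zero. For a two-point lottery it takes only the values $g_t(a^\pm)-m_t$. Thus $a_t$ has exactly the lottery's conditional law, and $\E\xi_t=0$. Here we condition only on the history of the current block.

Next we bound the length of tape that is read. Each advance is the exit time $\theta$ of a Brownian motion $X$ from an interval of length at most one. If $x_0$ is its midpoint, then $e^{2s}\cos(2(X(s)-x_0))$ is a martingale. The cosine is at least $\cos1$ until the exit. Optional stopping and monotone convergence give $\E e^{2\theta}\le1/\cos1<e$. Applying this conditionally at most $K$ times gives $\E e^{2\tau_k}\le e^K$. With $H=K+\ell$, we obtain
\[
\mathbb P(\tau_k>H)\le e^{K-2H}\le e^{-2\ell}.
\]

Finally, let $h_t$ be the head position after sampling in round $t$ of block $k$. The path $\widetilde X_t=R_{h_t}X_k$ is also a standard Brownian motion. By construction, $Z_t=\sum_{j<k}X_j(\tau_j)+X_k(h_t)$. If all $\tau_j\le H$, then $X_{j+1}(H)=X_j(H)-2X_j(\tau_j)$, and hence
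\[
Z_t=\tfrac12\bigl(X_1(H)-\widetilde X_t(H)\bigr).
\]
Each of $X_1(H)$ and $-\widetilde X_t(H)$ exceeds $W$ with probability at most $e^{-W^2/(2H)}=e^{-2\ell}$. A union bound over at most $n$ blocks and $n+1$ Gaussian variables gives total probability at most $(2n+1)/(9n^2)\le1/n$.
\end{proof}

\paragraph{The guarded stage.}
Let $w$ be the number of wipe rounds in the stage. Wipes are at least $K+1$ rounds apart, so $w\le n/(K+1)+1$. Moreover, $w=0$ if $K\ge L$.

Run the guarded and unguarded stages from the same initial tape. They coincide outside an event of probability at most $1/n$. Thus, in the guarded stage, $\E\xi_t\le2/n$ for each round in a block. Every other round has $\xi_t\le1$. For every initial segment of the stage,
\begin{equation}\label{eq:stagecost}
\sum_t\E\xi_t\le r+w+2 .
\end{equation}

The guard ensures $Z\le W+1$ at all times. A round that samples a lottery has $z_t\le g_t(a_t)-m_t$, and every other round has $z_t=-\alpha$. The partial sums of $z_t$ within the stage are therefore nonpositive during the reserve rounds, and at most
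\begin{equation}\label{eq:stageviol}
W+1-\alpha r
\end{equation}
afterwards.

\paragraph{Part (a).}
Under \eqref{eq:schedule}, the quantity \eqref{eq:stageviol} is nonpositive in every stage. Hence $\Viol_T=0$ for all $T$.

The function $f_L$ is increasing and unbounded, and $2<f_L(1)<4$. So every $n_k$ is well defined. Fix a stage and write $f=f_L(n)$. We have
\[
\sqrt{K\ell}\le\min\{\sqrt{L\ell},\,(n\ell)^{1/3}+\sqrt\ell\}\le f .
\]
It follows that $W\le4f$ and $r\le5f/\alpha$. If $K=L$, then $w=0$. If $K<L$, then $L>K\ge n^{2/3}\ell^{-1/3}$. In that case $n/K\le(n\ell)^{1/3}\le\sqrt{L\ell}$, so $w\le f+1$. By \eqref{eq:stagecost}, stage $k$ contributes at most $8f/\alpha\le8\cdot2^k/\alpha$.

Suppose round $T$ belongs to stage $k$. Then $f_L(T)>2^{k-1}$, because either $k=2$ or $T>n_{k-1}$. The stages up to $k$ contribute at most $16\cdot2^k/\alpha\le32f_L(T)/\alpha$. Now apply \eqref{eq:reduction}.

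\paragraph{Part (b).}
Take $n=T$, $r=0$ and $K=\lfloor(V-1)^2/(4\ell)-\ell\rfloor$. Then $W+1\le V$, and \eqref{eq:stageviol} gives the violation bound. Since $V\ge5\ell\ge5$,
\[
K+1>\frac{0.16V^2}{\ell}-\frac{0.04V^2}{\ell}=\frac{0.12V^2}{\ell}\ge3 .
\]
Hence $w\le1+9T\ell/V^2$. If $V\ge3\sqrt{L\ell}$, then $K+1>L$ and $w=0$. Both claims follow from \eqref{eq:reduction} and \eqref{eq:stagecost}. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Scale footprints so that $B=1$. Put $\beta=1-\alpha$ and $\nu=\min\{\beta,\alpha-\tfrac12\}$. Asymptotic notation may hide constants depending on $\alpha$. We construct instances $\mathcal I_0,\dots,\mathcal I_J$ that do not depend on the allocator, and show that one of them is hard for it.

\paragraph{Parameters.}
Let $N=2^{b-1}$ be the least power of two with $N\ge128(V+1)/\nu$. An \emph{epoch} will consist of $n=4N^2$ \emph{steps}. Each step has $P=C_0b$ rounds, where $C_0$ is an absolute integer constant determined by the circuit below. Set
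\[
\kappa=\frac1{12P},\qquad \gamma=\frac\kappa{16},\qquad
\epsilon=\frac{\gamma}{N^2},\qquad \mu=\frac{16\gamma}{\nu N},\qquad
\eta=\frac{\nu}{128Nb},
\]
\[
J=\min\Bigl\{\Bigl\lfloor\frac{\beta T}{2nP}\Bigr\rfloor,\ \frac N\gamma\Bigr\},\qquad
\lambda_0=\frac{J\gamma}{4N},\qquad
\chi=2\beta\mu-4\epsilon(2N-1).
\]
The number $N/\gamma$ is an integer, and $nP=\Theta(V^2\log V)$. For small enough $c$, the hypothesis gives $nP\le L$ and $J\ge128/\nu$. We then have
\begin{equation}\label{eq:params}
2\mu\le\lambda_0\le\tfrac14,\qquad 0\le\chi\le2\beta\mu,\qquad
b\eta\le\beta,\qquad n\mu b\eta=\gamma/2 .
\end{equation}

\paragraph{Four kinds of round.}
We specify each representation by its footprint $s$ and a \emph{surplus} $v$. Its utility is $\lambda_0s+v$. Unspecified representations have $s=v=0$, carried contexts are empty, and estimates are exact. We identify an item with its \emph{bit}, which is one if the item is raw and zero otherwise. A bit can never increase after its item arrives.

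Each round has a prescribed list of older items, its \emph{operands}. An item is \emph{live} from its arrival until its last use as an operand. An older live item that is not a current operand is \emph{stored}: at level raw it has footprint $0$ and surplus $\kappa$. The rounds are as follows.
\begin{itemize}
\item \emph{Anchor.} There are no operands or stored items. The new item has raw footprint $1$ and surplus $0$.
\item \emph{Gate.} The operands are $o_1,\dots,o_k$, with $0\le k\le2$, and the new item is $o_{k+1}$. At level raw, $o_i$ has footprint $\alpha$ and surplus $(k+2-i)\kappa$.
\item \emph{Coin.} The operands are $y_0,\dots,y_{b-1}$. At level raw, $y_i$ has footprint $\eta$ and surplus $4\epsilon2^i$. The new item has footprint $1$ and surplus $\kappa$ at level raw. At level summary it has footprint $\alpha-\beta$ and surplus $\kappa+\chi$.
\item \emph{Padding at position $i<b$.} The single operand has raw footprint $1/2$ and surplus $\kappa+2\epsilon2^i$. The new item has raw footprint $\alpha$ and surplus $\kappa$.
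\end{itemize}
Because $\alpha>1/2$, a gate or padding round can keep at most one of its operands and its new item raw. In a coin round, keeping the new item raw forces all operands to zero.

A round is \emph{faulty} if the allocator compresses a stored raw item, or does one of the following:
\begin{itemize}
\item in a gate, it fails to keep raw the first raw item among $o_1,\dots,o_{k+1}$;
\item in a coin round, it takes the new item below summary;
\item in a padding round, it keeps neither the operand nor the new item raw.
\end{itemize}
A gate without a fault sets the new bit to the NOR of its operands and preserves the first operand. With no operand it creates the constant one. With one operand it is a nondestructive NOT, and two such gates make a copy. By applying two-operand gates only to copies, we can evaluate any Boolean circuit with a constant number of rounds per circuit gate, without changing its inputs.

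\paragraph{Steps and epochs.}
A step starts with $b$ items $x_0,\dots,x_{b-1}$, which encode the counter $Y=\sum_i2^ix_i\in\{0,\dots,2N-1\}$. The first step of an epoch begins by creating these items with gates, with intended value $Y=N$. Every step then proceeds as follows.
\begin{enumerate}
\item For each $i$, a gate with operand $x_i$ creates an item $y_i$.
\item A coin round is played with operands $y_0,\dots,y_{b-1}$. Put $\sigma=1$ if its new item is kept raw, and $\sigma=-1$ otherwise.
\item From the $x_i$ and the coin item, gates compute $b$ new items encoding
\[
Y'=\bigl(Y+\sigma\mathbf 1\{Y\ne0\}\bigr)\bmod2N .
\]
These form the counter of the next step.
\item For each $i$, a padding round at position $i$ is played with operand $x_i$.
\end{enumerate}
A zero test and a ripple-carry adder compute $Y'$ with $O(b)$ gates. We fix $C_0$ accordingly and fill each step to exactly $P$ rounds with \emph{idle} rounds. An idle round is a gate with no operand whose item is never used.

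The instance $\mathcal I_j$ begins with $T_0=\lceil T/2\rceil$ anchor rounds and then runs $j$ epochs. An epoch that would cross a refresh is postponed to the start of the next window. All remaining rounds are idle. An epoch and its delay take at most $2nP$ rounds, and $2nPJ\le\beta T<T/2$. Thus the schedule fits in $T$ rounds. No item is live across a refresh.

The schedule and all footprints and utilities are fixed in advance, so $\mathcal I_j$ is exogenous. Footprints decrease under compression. So do utilities: the only nontrivial case is the coin item, where raw exceeds summary by $2\beta\lambda_0-\chi\ge0$. Every live item arrived in the current or previous step, so there are at most $2P$ of them. Each has surplus at most $3\kappa$, apart from the additional $\chi$ of the coin item. Hence $0\le U_t\le\lambda_0+6P\kappa+\chi\le1$.

\paragraph{Dispersion and the benchmark.}
Let $v_t^*$ be the largest total surplus on the menu. The \emph{deficit} $d_t(a)$ is $v_t^*$ minus the total surplus of $a$. Thus
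\begin{equation}\label{eq:deficit}
U_t(a)=\lambda_0g_t(a)+v_t^*-d_t(a),\qquad \Phi_t(\lambda_0)=\lambda_0\alpha+v_t^* .
\end{equation}

\begin{lemma}\label{lem:bench}
On every trajectory of $\mathcal I_j$, with or without faults,
\[
D_T\le jn\beta\mu,\qquad \OPT_T\ge\lambda_0(\alpha T-1)+\sum_{t\le T}v_t^* .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:deficit}, $\Phi_t(\lambda_0)-\phi_t$ is at most the mean deficit of any lottery with mean occupancy exactly $\alpha$. We exhibit such lotteries, always keeping the stored items.

In an anchor round, every action has deficit zero. In a gate, a surplus maximizer has occupancy $\alpha$. These rounds contribute nothing.

In a coin round, a surplus maximizer keeps the summary and all raw operands. Its occupancy lies in $[\alpha-\beta,\alpha]$. Keeping the new item raw has occupancy $\alpha+\beta$ and deficit $\chi+4\epsilon\sum_i2^iy_i$. The mixture of these two actions with mean $\alpha$ puts weight at most $1/2$ on the second. The contribution is at most $\chi/2+2\epsilon\sum_i2^iy_i$.

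In a padding round, keeping the new item has occupancy $\alpha$ and deficit $2\epsilon2^ix_i$.

In these expressions, each bit is read at the start of the round in question. The gate that creates $y_i$ leaves $x_i+y_i\le1$, whatever the allocator does, and bits never increase. A step therefore contributes at most $\chi/2+2\epsilon(2N-1)=\beta\mu$. This proves the first bound.

For the second, let the comparator choose a surplus maximizer in each round after $T_0$. Its occupancy is at most $\alpha$ in each such round, and equals $\alpha$ outside the epochs. Relative to $\alpha$ per round, it saves a total $s$ with $0\le s\le jnP\le\beta T_0$. Let it keep the new item raw in $\lfloor\alpha T_0+s\rfloor\le T_0$ of the anchor rounds. Its total occupancy lies in $(\alpha T-1,\alpha T]$, and all its deficits vanish. Now use \eqref{eq:deficit}.
\end{proof}

\paragraph{The cost of an epoch.}
Define the \emph{charge} of round $t$ as $\pi_t=d_t(a_t)-\mu z_t$. Say that an epoch \emph{surges} if, at some round in it, $S_t$ is at least $\beta N/2$ above its value just before the epoch.

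\begin{lemma}\label{lem:epoch}
On every trajectory, the total charge $\Pi$ of an epoch satisfies
\[
\Pi\ge n\beta\mu+\gamma/2-4\gamma\,\mathbf 1\{\text{the epoch surges}\}.
\]
\end{lemma}

\begin{proof}
We bound the charge of a round, then of a step, then of the epoch.

\emph{Rounds.} Gate and padding rounds have $z_t\le0$, so $\pi_t\ge0$. If such a round is faulty, then $\pi_t\ge d_t(a_t)\ge\kappa$. A gate without a fault has $z_t=0$. A padding round without a fault satisfies
\begin{equation}\label{eq:pad}
\pi_t\ge2\epsilon2^ix_i+\mu|z_t|/2 .
\end{equation}
Indeed, if the new item is kept, then $z_t=0$ and equality holds. If the operand is kept, then $|z_t|=\alpha-\frac12\ge\nu$ and $\pi_t=\mu|z_t|$. In that case \eqref{eq:pad} follows from $\mu\nu/2=8\epsilon N\ge2\epsilon2^i$.

In a coin round, put $\widetilde Y=2N-1-\sum_i2^iy_i$. If $\sigma=1$, then $z_t=\beta$ and
\[
d_t(a_t)\ge\chi+4\epsilon\sum_i2^iy_i=2\beta\mu-4\epsilon\widetilde Y .
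\]
If $\sigma=-1$, then $z_t\le-\beta+b\eta$ and $d_t(a_t)\ge0$. A fault raises either lower bound on the deficit by at least $\kappa$. In all cases,
\begin{equation}\label{eq:coin}
\pi_t\ge\beta\mu-\mu b\eta-2\epsilon\widetilde Y(1+\sigma)+\kappa\mathbf 1\{\text{fault}\}.
\end{equation}

\emph{Steps.} Call a step \emph{clean} if none of its rounds is faulty. In a clean step, $\widetilde Y=Y$, each $x_i$ is preserved until its padding round, and the next counter is $Y'$. By \eqref{eq:pad} and \eqref{eq:coin}, the step has charge at least
\begin{equation}\label{eq:clean}
\beta\mu-\mu b\eta-2\epsilon Y\sigma+\frac\mu2\sum_{\text{padding}}|z_t| .
\end{equation}
Any other step has charge at least
\begin{equation}\label{eq:unclean}
\beta\mu-\mu b\eta-8\epsilon N+\kappa\ \ge\ \beta\mu-\mu b\eta+12\gamma ,
\end{equation}
because $8\epsilon N=8\gamma/N\le4\gamma$.

Consider a run of consecutive clean steps with initial counter $Y_0$. Let $m$ be the number of its steps with $Y\ne0$, and let $\overline Y$ be $Y_0$ plus the sum of $\sigma$ over those steps. Once the counter reaches zero or overflows, it stays at zero for the rest of the run. Hence $0\le\overline Y\le2N$. The identity $2Y\sigma=(Y+\sigma)^2-Y^2-1$ gives
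\begin{equation}\label{eq:potential}
\sum_{\text{run}}2Y\sigma=\overline Y^2-Y_0^2-m\le4N^2 .
\end{equation}

\emph{Epochs with a fault.} Suppose $k\ge1$ steps are not clean. There are at most $k+1\le2k$ maximal clean runs. Recall that $\epsilon N^2=\gamma$ and $n\mu b\eta=\gamma/2$. By \eqref{eq:clean}--\eqref{eq:potential},
\[
\Pi-n\beta\mu\ge12k\gamma-8k\gamma-\gamma/2\ge\gamma/2 .
\]

\emph{Epochs without a fault.} Now the epoch is one run with $Y_0=N$. Suppose first that $\overline Y<2N$. Then either $\overline Y=0$ or $m=n=4N^2$. In both cases the sum in \eqref{eq:potential} is at most $-N^2$, so $\Pi-n\beta\mu\ge\gamma/2$.

Suppose instead that $\overline Y=2N$. The sum in \eqref{eq:potential} is at most $3N^2$. Let $s$ be the total of $|z_t|$ over the padding rounds of the epoch. Then
\[
\Pi-n\beta\mu\ge-7\gamma/2+\mu s/2 .
\]
If $s\ge\beta N/2$, then $\mu s/2\ge4\gamma$, and again $\Pi-n\beta\mu\ge\gamma/2$. If $s<\beta N/2$, consider the step in which the counter overflows. The signs $\sigma$ up to and including that step sum to $N$. In the absence of faults, coin rounds have $z_t\ge\beta\sigma$ and gates have $z_t=0$. So $S_t$ has risen by at least $\beta N-s>\beta N/2$. The epoch surges, and $\Pi-n\beta\mu\ge-7\gamma/2$ is the required bound.
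\end{proof}

\paragraph{A fixed hard instance.}
Run the allocator on $\mathcal I_J$. Let $M=\max_{t\le T}[S_t]_+$, so that $\E M\le V$. Let $q_i$ be the probability that epoch $i$ surges. Let $j\in\{0,\dots,J\}$ be maximal such that $q_1,\dots,q_j\le1/16$. This index depends on the allocator but not on its coins. We use $\mathcal I_j$, with $\Delta_T=jn\beta\mu$.

Let $t_*$ be the round just before epoch $j+1$ of $\mathcal I_J$, or $t_*=T$ if $j=J$. The two instances agree through round $t_*$, so we may couple the two runs up to that round. The later rounds of $\mathcal I_j$ are idle and have $z_t\le0$. Deficits are always nonnegative. By Lemma~\ref{lem:bench} and \eqref{eq:deficit},
\begin{align*}
\Reg_T&\ge\E\Bigl[\sum_{T_0<t\le t_*}d_t(a_t)-\lambda_0S_{t_*}\Bigr]-\lambda_0\\
&=\E\sum_{T_0<t\le t_*}\pi_t-(\lambda_0-\mu)\E S_{t_*}-\mu\E S_{T_0}-\lambda_0 .
\end{align*}
Idle rounds have nonnegative charge. By Lemma~\ref{lem:epoch}, each of the $j$ epochs has expected charge at least $n\beta\mu+\gamma/4$. Also $\E S_{T_0}\le V$. Therefore
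\begin{equation}\label{eq:final}
\Reg_T-\Delta_T\ge\frac{j\gamma}4+(\lambda_0-\mu)(V-\E S_{t_*})-\lambda_0(V+1).
\end{equation}
The last term is at least $-\lambda_0\beta N/128$, by the choice of $N$.

If $j=J$, the first term in \eqref{eq:final} equals $\lambda_0N$ and the second is nonnegative. If $j<J$, then on $\mathcal I_J$ we have
\[
S_{t_*}\le M-\frac{\beta N}2\,\mathbf 1\{\text{epoch $j+1$ surges}\}.
\]
Since $q_{j+1}>1/16$, this gives $\E S_{t_*}\le V-\beta N/32$. By \eqref{eq:params}, the second term in \eqref{eq:final} is then at least $\lambda_0\beta N/64$. In both cases,
\[
\Reg_T-\Delta_T\ge\frac{\lambda_0\beta N}{128}=\frac{\beta J\gamma}{512}
=\Omega\Bigl(\min\Bigl\{V,\frac{T}{(V\log V)^2}\Bigr\}\Bigr).
\]
Finally, $Jn\le T$ and $J\le N/\gamma$ give
\[
\Delta_T\le Jn\mu=O\bigl(\min\{T/V,\,V^2\}\bigr)=O(T^{2/3}).
\]
Decreasing $c$ completes the proof. \qed

\section{Proof of Corollary~\ref{cor:minimax}}

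\paragraph{Part (a).}
Put $V_0=c'\Gamma$ for a small constant $c'>0$. For large $L$ and $T$, we have
\[
V_0\ge2,\qquad V_0^2\log V_0\le c'^2\min\{L,T\},\qquad V_0^3\log^2V_0\le T .
\]
Theorem~\ref{thm:lower} with allowance $V_0$ then gives $R^*(T,L,V)=\Omega(\Gamma)$ for every $V\le V_0$.

Theorem~\ref{thm:upper}(a) gives $R^*(T,L,V)\le32f_L(T)/\alpha$. If the second term attains the minimum in $\Gamma$, then $(T\log(3T))^{1/3}=O(\Gamma\log T)$. Otherwise $L\le T$, and $\sqrt{L\log(3T)}=O(\Gamma\log T)$. In both cases $f_L(T)=O(\Gamma\log T)$.

\paragraph{Part (b).}
In this range, Theorem~\ref{thm:lower} applies and its minimum is attained by the second term. This gives the lower bound. For large $T$ we also have $5\log(3T)\le V\le\sqrt T$, so Theorem~\ref{thm:upper}(b) gives the upper bound. \qed

\end{document}
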